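# Lifetime of dynamical typicality under measurement and feedback for a Gaussian random interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of fixed dimension is coupled to an $n$-dimensional environment by a time-independent interaction of fixed strength, drawn from the Gaussian unitary ensemble. The bare Hamiltonians are bounded but otherwise arbitrary, and the initial state is arbitrary. We ask how long an observer who measures and drives only the system needs, in a single run, to tell two realizations of the interaction apart. With a quantum memory of dimension at most $n^{1/2-\epsilon}$, the time is $n^{\Theta(1)}$, even if the experiment is designed with full knowledge of both matrices. With unlimited memory it is again $n^{\Theta(1)}$ if the experiment is chosen before the matrices are drawn. With both the knowledge and a large memory, the time drops to $\Theta(\log n)$. A memory of dimension $O(n)$ suffices for a pure initial state, and $O(n^2)$ in general.

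---

Open quantum systems are routinely described without knowing the matrix elements that couple them to their surroundings. This coarse description is trusted even when the system is measured and driven many times and its environment is never reset. Yet each measurement leaks a little information about the coupling, and feedback might amplify it.

Typicality theorems justify such descriptions at a single time. They were first obtained for random states [1,2]. Ithier and Benaych-Georges [3] randomized only the interaction, and bounded the variance of the reduced state at time $t$ by $4\sigma^2t^2/n$, where $\sigma$ is the interaction strength. Later work describes the typical relaxation in detail [4,5]. Less is known about sequences of interventions. Figueroa-Romero, Modi and Pollock [6] proved typicality of $k$-step processes generated by Haar unitaries when $n\gg d^{2k+1}$, where $d$ is the system dimension. This allows $O(\log n)$ steps. They also anticipated that later deviations would be hard to see without entangling resources. The results of [7] compare a process with its average over the times of the interventions.

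In the simulations of [3], each realization of the interaction leaves its own faint "speckle" on the typical curve. In this Article we ask how long it takes to *read* that signature in one run. We show that the entire measurement record stays typical for a time polynomial in $n$, *simultaneously for all* feedback protocols whose quantum memory has dimension at most $n^{1/2-\epsilon}$. We also show that some restriction on the memory is necessary.

*Model.*— Set $\hbar=1$. The system $S$ has dimension $d\ge2$, the environment $E$ has dimension $n\ge3$, and
$$H=H_s+H_e+W.$$
The interaction $W$ is a GUE matrix with $\mathbb E|W_{ij}|^2=\sigma^2/(dn)$, as in the simulations of [3]. The operators $H_s$, $H_e$ and the initial state $\varrho(0)$ of $S+E$ are deterministic. Put
$$\Lambda=\sigma+\|H_s\|+\|H_e\|,\qquad T=1+\Lambda t .$$
Constants $C,c>0$ depend only on $d$ and may change from line to line.

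The observer has a quantum memory $R$ of dimension $m$, initially in a fixed pure state, and unlimited classical memory. A *protocol* $\pi$ of duration $t$ is a finite sequence of instantaneous instruments on $S+R$, each with finitely many outcomes, applied at times in $[0,t]$. Instruments and times may depend on earlier outcomes. There is no bound on the number of interventions.

Let $P^\pi_W$ be the law of the record $x$ of all outcomes. For an independent copy $W'$ of $W$, define
$$\Delta(\pi)=\frac12\sum_x\big|P^\pi_W(x)-P^\pi_{W'}(x)\big|,\qquad \Delta_m(t)=\sup_\pi\Delta(\pi).\tag{1}$$
The supremum is over protocols of memory $m$ and duration $t$, and $\Delta_\infty=\sup_m\Delta_m$. Someone who knows $W$ and $W'$ can guess from the record which of the two was used with probability $(1+\Delta(\pi))/2$, and no better. In $\Delta_m$ the protocol itself is also chosen *after* the matrices are drawn.

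*The free environment.*— Concentration of measure controls the probability of one event fixed in advance. Here there are exponentially many records, and the event that separates the two hypotheses depends on them. We therefore compare both environments with a deterministic one, in which the Gaussian matrices are replaced by semicircular operators on a full Fock space [8].

The part of Fock space that can be reached grows exponentially with time, and soon no longer fits in $\mathbb C^n$. Along *one* record, however, the state has Schmidt rank at most $dm$, so it visits only a small subspace. We embed this subspace isometrically in $\mathbb C^n$, one vector at a time, so that the two dynamics nearly agree on it. Different records use different embeddings. Each embedding depends only on past outcomes, so errors add up and are not amplified by conditioning on improbable records.

*Main result.*— The following statements hold for all $H_s$, $H_e$, $\varrho(0)$ and $\sigma>0$.

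**(i) Bounded memory.** For all $m$ and $t$,
$$\mathbb E\,\Delta_m(t)\le C\left(\frac{m^2\,T^5\log n}{n}\right)^{1/4}.\tag{2}$$

**(ii) Protocol fixed in advance.** If $\pi$ has duration $t$ and does not depend on $W,W'$, then whatever its memory,
$$\mathbb E\,\Delta(\pi)\le C\,(T+\log n)^{11}\,n^{-1/8}.\tag{3}$$

**(iii) No restriction.** For all $t$,
$$\mathbb E\,\Delta_\infty(t)\le C\,e^{C\Lambda t}\,n^{-c}.\tag{4}$$

**(iv) Breakdown.** With probability tending to one as $n\to\infty$ at fixed $d$,
$$\Delta_m(t)\ge1-\frac1n\qquad\text{if }\ m\ge2dn\operatorname{rank}\varrho(0)\ \text{ and }\ t\ge C\,\frac{\Lambda^2}{\sigma^3}\log n .\tag{5}$$
On the same event, a protocol $\pi_0$ with $m=1$, independent of $W,W'$, satisfies
$$\Delta(\pi_0)\ge1-\frac1n,\qquad\text{with duration at most }\ \Lambda^{-1}n^{C(\Lambda/\sigma)^4}.\tag{6}$$

For fixed $d$, $\sigma$, $\epsilon>0$ and bounded $\Lambda$, the time needed to reach $\Delta\ge1/2$ with high probability is therefore:

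| Quantum memory | Protocol fixed in advance | Protocol adapted to $W,W'$ |
|---|---|---|
| $m\le n^{1/2-\epsilon}$ | $n^{\Theta(1)}$ | $n^{\Theta(1)}$ |
| $m\ge2dn\operatorname{rank}\varrho(0)$ | $n^{\Theta(1)}$ | $\Theta(\log n)$ |

For an environment of $N$ qubits, these times are exponential and linear in $N$, respectively.

By convexity, (2) also bounds the mean of the largest distance, over all protocols of memory $m$ and duration $t$, between $P_W^\pi$ and the averaged law $\mathbb E_{W'}P^\pi_{W'}$. Averaging over the interaction thus predicts the full statistics of all these experiments at once.

*Possible experimental test.*— Give each record a score in $[0,1]$, for instance the success of an echo sequence. Optimize the pulses and the feedback law for one realization $W$, then run them unchanged on a second realization $W'$. The expected score changes by at most $\Delta_m(t)$. In the range where (2) is small, control sequences therefore transfer between samples, and a microscopic characterization of the interaction gives almost no advantage. A simulator with programmable couplings could test this as $n$ increases.

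*Discussion and Summary.*— Distinguishability of processes under a memory constraint is formalized in [9]. Exponential advantages of quantum memory are known for observers who handle a large system directly and do not know the random instance [10,11]. In (2) the observer knows both instances exactly, so the mechanism is closer to data hiding [12]. Equation (3) is a form of locking [13], here produced by one time-independent Hamiltonian. The logarithmic time is the analogue of the Page time, after which the collected output outgrows its source [14].

For a GUE interaction and bounded bare Hamiltonians, defeating typicality quickly thus requires both knowledge of the interaction and an extensive quantum memory. For a pure initial state, the number of memory qubits needed lies between $(\frac12-o(1))\log_2n$ and $\log_2 n+O(1)$. We have not closed this factor of two, and the powers of $n$ in the polynomial lifetimes are not matched. Only interaction time is counted, not the gate complexity of the protocols. The band and randomly rotated ensembles of [3] are not treated.

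---

## Supplementary Material

The proofs are organized as follows:

- Secs. 1 and 2 construct the free environment and its embeddings.
- Secs. 3, 4 and 5 prove (2), (3) and (4).
- Sec. 6 constructs the protocols of (5) and (6).

### 1. Reductions and definition of the free environment

Let $r=d^2$. Choose Hermitian matrices $\Gamma_0=\mathbb 1,\Gamma_1,\dots,\Gamma_{r-1}$ on $S$ with $\operatorname{Tr}\Gamma_a\Gamma_{a'}=d\,\delta_{aa'}$. Then
$$W=\frac\sigma d\sum_a\Gamma_a\otimes X_a,$$
where the $X_a$ are independent $n\times n$ GUE matrices with entries of variance $1/n$. Outside an event of probability $Ce^{-cn}$, all $X_a$ and $X'_a$ have norm at most $3$.

In Secs. 1–5 we make three reductions.

First, $\Delta(\pi)$ is convex in $\varrho(0)$, so we may take the initial state to be a vector $\psi$.

Second, we split outcomes until each has one Kraus operator, which can only increase $\Delta(\pi)$. The experiment is then an isometry with output $\Psi=\bigoplus_x\Psi_x$, and $P_W^\pi(x)=\|\Psi_x\|^2$. By Cauchy–Schwarz,
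$$\Delta(\pi)\le\Big(\sum_x\big(\|\Psi_x\|-\|\Psi'_x\|\big)^2\Big)^{1/2}.\tag{S1}$$

Third, we cut $[-\|H_e\|,\|H_e\|]$ into $B$ equal bins, with midpoints $E_b$ and spectral projectors $P_b$ of rank $n_b$. We replace $H_e$ by $h=\sum_bE_bP_b$. For every protocol this changes $\Psi$ by at most $\Lambda t/B$.

Dyson expansions will be in powers of $G=h+W$, with $H_s$ and the instruments as the unperturbed evolution. The term of order $j$, and the remainder after order $j-1$, have norm at most $(\|G\|t)^j/j!$.

Fix an integer $n_*$. Call bin $b$ *heavy* if $n_b\ge n_*$, and put $w_b=n_b/n$. The projector $P_{\rm light}$ on the other bins has rank at most $Bn_*$. The *support* of a joint vector is the span of its components in the environment factor. Set
$$\mathcal F_0=\bigoplus_bP_b(\operatorname{supp}\psi)\subset\mathbb C^n,\qquad\mathcal F=\bigoplus_{j\ge0}(\mathbb C^{\mathbb A})^{\otimes j}\otimes\mathcal F_0,$$
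where the alphabet $\mathbb A$ consists of the pairs $(a,b)$ with $b$ heavy. We call $j$ the depth. Note that $\dim P_b\mathcal F_0\le d$.

Let $\hat P_b$ act as $P_b$ on $\mathcal F_0$. At positive depth, let it project on the words whose first letter has bin $b$. Define
$$\hat h=\sum_bE_b\hat P_b,\qquad \ell_a\kappa=\sum_{b\text{ heavy}}\sqrt{w_b}\,|a,b\rangle\otimes\kappa,\qquad s_a=\ell_a+\ell_a^\dagger .$$
The free environment is obtained by replacing $(\mathbb C^n,h,X_a)$ with $(\mathcal F,\hat h,s_a)$, keeping the initial vector $\psi$. Its objects carry a hat. It is deterministic, and $\|\hat G\|\le C\Lambda$ because $\|\ell_a\|\le1$. We also write
$$(Z_\mu)=(\mathbb 1,h/\Lambda,X_0,\dots,X_{r-1}),\qquad(\hat Z_\mu)=(\mathbb 1,\hat h/\Lambda,s_0,\dots,s_{r-1}).$$

### 2. Embedding a small part of the free environment

For orthonormal vectors $\kappa_1,\dots,\kappa_p\in\mathcal F$, put
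$$\mathcal K_i=\operatorname{span}(\kappa_1,\dots,\kappa_i),\qquad\mathcal M_i=\mathcal F_0\oplus(\mathbb C^{\mathbb A}\otimes\mathcal K_i).$$
Call the sequence *admissible* if $\kappa_i\in\mathcal M_{i-1}$ for all $i$. In that case $\mathcal K_i\subset\mathcal M_i$, the space $\mathcal M_i$ is invariant under each $\hat P_b$, and $\ell_a^\dagger\mathcal M_i\subset\mathcal K_i$. Hence
$$\hat Z_\mu\mathcal K_i\subset\mathcal M_i\quad\text{for all }\mu.\tag{S2}$$

**Lemma.** *Let $n_*=rD+d$, and fix an admissible sequence of length $p\le D$. There is a random isometry $J:\mathcal M_p\to\mathbb C^n$ with the following properties.*

*(a) $J$ is the identity on $\mathcal F_0$, and $J\hat P_b=P_bJ$ for all $b$.*

*(b) The restriction of $J$ to $\mathcal M_i$ depends only on $W$ and $\kappa_1,\dots,\kappa_i$.*

*(c) For every $u\ge0$, with probability at least $1-e^{-u}$,*
$$\max_a\big\|(X_aJ-Js_a)|_{\mathcal K_p}\big\|\le C\sqrt{(BD+u)/n}.$$

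The proof reveals the matrices one vector at a time, as in Trotter's tridiagonalization [15] and Bolthausen's conditioning method [16].

*Proof.* **Construction.** Treat the pairs $(i,a)$ in lexicographic order. At step $(i,a)$ the vectors $q_j=J\kappa_j$, $j\le i$, are already defined. They lie in the range $V$ of the part of $J$ built so far, and $V$ is invariant under the $P_b$. Reveal $X_aq_i$. Let $g_{ia}$ be its component orthogonal to $q_1,\dots,q_i$, and let $\gamma_{ia}=\langle q_i,X_aq_i\rangle$.

Given the earlier steps, the compression of $X_a$ to $\{q_1,\dots,q_{i-1}\}^\perp$ is still GUE. This follows inductively from unitary invariance and the independence of the entries. So $g_{ia}$ is conditionally a centered complex Gaussian vector of covariance $1/n$ on $\{q_1,\dots,q_i\}^\perp$, and $\gamma_{ia}$ is $\mathcal N(0,1/n)$.

For heavy $b$, the space $\operatorname{Ran}P_b\cap V^\perp$ has a dimension $n'_b$ with $n_b-n_*<n_b'\le n_b$. Write the projection of $g_{ia}$ on it as $n^{-1/2}\chi_{iab}f_{iab}$, with $f_{iab}$ a unit vector and $\chi_{iab}\ge0$. Define
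$$J(|a,b\rangle\otimes\kappa_i)=f_{iab}.$$
This gives an isometry satisfying (a) and (b).

**The defect.** Put $e_{ia}=g_{ia}-J\ell_a\kappa_i$. Since $X_a$ is Hermitian and $\langle g_{ja},q_i\rangle=0$ for $j\ge i$,
$$X_aq_i=g_{ia}+\gamma_{ia}q_i+\sum_{j\le p}\langle g_{ja},q_i\rangle q_j .$$
Since $\ell_a^\dagger\kappa_i\in\mathcal K_p$,
$$Js_a\kappa_i=J\ell_a\kappa_i+\sum_{j\le p}\langle J\ell_a\kappa_j,q_i\rangle q_j .$$
Subtracting, the norm in (c) is at most $2\|[e_{ia}]\|+\max|\gamma_{ia}|$, where $[e_{ia}]$ is the matrix with columns $e_{ia}$. A union bound controls the $\gamma_{ia}$.

Split $e_{ia}=e'_{ia}+e''_{ia}$. Here $e'_{ia}$ is the projection of $g_{ia}$ on $V+\operatorname{Ran}P_{\rm light}$, and
$$e''_{ia}=n^{-1/2}\sum_{b\text{ heavy}}(\chi_{iab}-\sqrt{n_b})f_{iab}.$$

The vectors $e''_{ia}$ are mutually orthogonal, so $\|[e''_{ia}]\|=\max\|e''_{ia}\|$. Conditionally on earlier steps,
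$$\mathbb E\big(\chi_{iab}-\sqrt{n'_b}\big)^2\le\mathbb E(\chi_{iab}^2-n_b')^2/n_b'=1,\qquad\sqrt{n_b}-\sqrt{n'_b}\le\sqrt{n_*}.$$
Thus $\sqrt n\|e''_{ia}\|$ has mean at most $\sqrt B(1+\sqrt{n_*})$. It is a $1$-Lipschitz function of $\sqrt n\,g_{ia}$. Gaussian concentration and a union bound over at most $rD$ steps give the required estimate.

For $e'_{ia}$, take a fixed orthonormal basis of $\mathcal F_0+\operatorname{Ran}P_{\rm light}$, followed by the vectors $f$ in order of creation. This sequence has at most $Bn_*$ members. Each $e'_{ia}$ involves only members that exist before step $(i,a)$. Its coordinate vector $z_{ia}$ is therefore conditionally centered Gaussian, with covariance at most $1/n$. For fixed unit vectors $v,y$, successive conditioning gives
$$\mathbb E\exp\Big(\lambda\operatorname{Re}\sum_{i,a}y_{ia}\langle v,z_{ia}\rangle\Big)\le e^{\lambda^2/4n}.$$
Take a union bound over $\frac14$-nets of the two unit spheres, which contain at most $e^{C(Bn_*+rD)}$ pairs. This gives $\|[e'_{ia}]\|\le C\sqrt{(BD+u)/n}$ outside probability $e^{-u}/3$. ∎

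### 3. Bounded memory: proof of (2)

Let $\varepsilon=(m^2T^5\log n/n)^{1/4}$. We may assume $\varepsilon\le1$. Choose
$$B=\lceil T/\varepsilon\rceil,\qquad k=\lceil T^2/\varepsilon\rceil,\qquad\tau=t/k,\qquad D=dm(k+1),\qquad n_*=rD+d.$$

**A finite list of elementary steps.** Fix any protocol and cut $[0,t]$ into $k$ slices of length $\tau$. Let $x$ be the record before a slice and $y$ the record within it. The evolution across the slice is an isometry $V_x$, whose output is a direct sum over $y$. The first-order Dyson expansion gives
$$\Big\|V_x-\sum_\mu A^\mu\otimes Z_\mu\Big\|\le C(\Lambda\tau)^2,\qquad A^\mu:\mathbb C^{dm}\to\bigoplus_y\mathbb C^{dm}.$$
The coefficients depend on $x$ and on the protocol, and they are the same for $W$, $W'$ and the free environment. They all have norm at most $1$. Those multiplying the $X_a$ have norm at most $\sigma\tau$.

Regard the blocks $A_y=(A^\mu_y)_\mu$ as vectors in $\mathbb C^{(r+2)d^2m^2}$. Their Euclidean norms satisfy $\sum_y|A_y|^2\le Cm$. Fix an $n^{-2}$-net $\mathcal N$ of the unit sphere of this space, with $\log|\mathcal N|\le Cm^2\log n$. Replace each $A_y$ by $|A_y|$ times a net point nearest to its direction (any net point if $A_y=0$). Each $A^\mu$ changes by at most $C\sqrt m/n^2$ in operator norm.

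Call the resulting operators $M_x$ in the true environment and $\hat M_x$ in the free one. Then
$$\|V_x-M_x\|\le\beta,\qquad\|\hat M_x\|\le1+\beta,\qquad\beta:=C\big((\Lambda\tau)^2+\sqrt m/n^2\big).$$
Our choices give $k\beta\le C\varepsilon$.

Starting from the initial vector, define $\bigoplus_y\xi_{xy}=\hat M_x\xi_x$. After every slice,
$$\sum_x\|\xi_x\|^2\le(1+\beta)^{2k}\le C.$$
Up to a scalar, the vector $\xi_x$ after $j$ slices is determined by a word in $\mathcal N^j$.

**One event for all protocols.** To each word in $\mathcal N^k$ attach a sequence in $\mathcal F$ as follows. Start with an orthonormal basis of $\operatorname{supp}\psi$. After each letter, use a fixed rule to extend the sequence to an orthonormal basis of the sum of its current span and the support of the new vector. Each extension adds at most $dm$ vectors. By (S2) the sequence is admissible, and its length is at most $D$.

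Apply the Lemma to all words and to both $W$ and $W'$, with $u=k\log|\mathcal N|+\log n$. Outside probability $2/n$, every defect is at most
$$\delta=C\sqrt{\frac{BD+u}{n}}\le C\sqrt{\frac{m^2T^3\log n}{\varepsilon^2n}}=\frac{C\varepsilon}{T}.$$
This event does not depend on the protocol.

**Adding the errors.** Let $J_x$ be the isometry built from the word of $x$. By (b), $J_{xy}$ extends $J_x$. By (S2), the support of $\xi_{xy}$ already lies in the domain of $J_x$. Setting $\Phi_x=J_x\xi_x$, we obtain
$$M_x\Phi_x-\bigoplus_y\Phi_{xy}=(M_xJ_x-J_x\hat M_x)\xi_x .$$
By (a), only the terms containing an $X_a$ contribute. The norm is thus at most $C(\sigma\tau+\beta)\delta\|\xi_x\|$.

Since the $V_x$ are isometries, each slice increases $\|\bigoplus_x(\Psi_x-\Phi_x)\|$ by at most $C(\beta+\sigma\tau\delta)$. Moreover $\|\Phi_x\|=\|\xi_x\|$. At time $t$, therefore,
$$\Big(\sum_x\big(\|\Psi_x\|-\|\xi_x\|\big)^2\Big)^{1/2}\le C(k\beta+\sigma t\delta)\le C\varepsilon .$$
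The same holds for $W'$, with the same vectors $\xi_x$. The binning error is at most $\varepsilon$, and the exceptional events have probability at most $C/n\le C\varepsilon$. Now (S1) gives (2). ∎

### 4. A protocol fixed in advance: proof of (3)

With unlimited memory the supports are too large for an isometric embedding. We use a random map that nearly preserves the norm of each fixed vector. It relies on the familiar fact that matrix creation operators behave like free ones in large dimension [17], and it is similar in spirit to path recording [18].

Take $B=\lceil n^{1/4}\rceil$, $n_*=\lceil n^{1/2}\rceil$ and $L=\lceil C(T+\log n)\rceil$. By the Dyson bound, the part of the free state $\hat\Psi$ at depth $\ge L$ has norm at most $1/n$ throughout $[0,t]$. We may assume that $L^{11}n^{-1/8}$ is smaller than a suitable constant, since otherwise (3) is trivial.

**The map.** Work in $\mathbb C^n\otimes L^2(\mathbb P)$, in a basis that diagonalizes $h$. The Wiener chaos decomposition represents multiplication by $X_a$ as $Q_a+Q_a^\dagger$, where
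$$Q_a=n^{-1/2}\sum_{i,j}|i\rangle\langle j|\otimes c^\dagger_{aij}$$
and the $c_{aij}$ are canonical boson operators. For heavy $b$, put $Q_{ab}=w_b^{-1/2}P_bQ_a$. Define
$$Iv=v\quad(v\in\mathcal F_0),\qquad I(|a,b\rangle\otimes\xi)=Q_{ab}I\xi .$$
Thus $I$ sends a word to the Wick product of the corresponding matrices $w_b^{-1/2}P_bX_a$, applied to $v$. It intertwines $\hat h$ with $h$, and different depths have orthogonal images.

The commutation relations give
$$Q_a^\dagger P_bQ_{a'}=w_b\delta_{aa'}+\frac1n\sum_{i\in b}\sum_{j,l}|j\rangle\langle l|\otimes c^\dagger_{a'il}c_{aij}.$$
View the last sum as a block matrix in $(a,a')$. On states with $q$ bosons it is a sum of $q$ contractions, each exchanging the external labels with those of one boson. Its norm is at most $q$.

Hence the row operator $\mathbf Q=(Q_{ab})$ satisfies $\|\mathbf Q^\dagger\mathbf Q-1\|\le q/n_*$ on these states. The same computation gives $\|P_{\rm light}Q_a\|^2\le(Bn_*+q)/n$. At positive depth $I=\mathbf Q(1\otimes I)$, so by induction
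$$\|I^\dagger I-1\|\le CL^2/n_*\qquad\text{on depths }\le L+1.\tag{S3}$$

We have $Q_aI-I\ell_a=P_{\rm light}Q_aI$. At depths $1,\dots,L$ we also have
$$Q_a^\dagger I=\sum_{b\text{ heavy}}\sqrt{w_b}\,Q_{ab}^\dagger I,\qquad\|\mathbf Q^\dagger I-1\otimes I\|\le CL/n_*.$$
So $\|Q_a^\dagger I-I\ell_a^\dagger\|\le CL/n_*$ at these depths. At depth zero both operators vanish. Altogether,
$$\|X_aI-Is_a\|\le Cn^{-1/8}\qquad\text{on depths }\le L.\tag{S4}$$

**A fourth moment.** Let $\xi$ be a unit vector of depth at most $L$. We claim that
$$\mathbb E\|I\xi\|_{\mathbb C^n}^4\le1+CL^{22}n_*^{-1/2}.\tag{S5}$$

Decompose each of the four copies of $\xi$ by depth, which gives at most $(L+1)^4$ terms. Each term involves four coefficient tensors and two rows of the form
$$v'^\dagger(XP\cdots XP)(PX\cdots PX)v .$$
By Wick's rule we sum over pairings of the factors $X$, with no pair inside one bracket. Each $X$ comes with one projector $P_b$ and, after averaging, one factor $n_b^{-1/2}$.

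The factors $X$ divide each row into *gaps*, each carrying a matrix index. There are three kinds:

- End gaps are adjacent to $v$ or $v'^\dagger$.
- A central gap lies between two nonempty brackets and holds two projectors.
- All other gaps are interior and hold one projector.

A pair identifies the gap on the right of each member with the gap on the left of the other. The gaps thereby form closed loops and two open lines.

A loop holding $\nu$ projectors forces their bins to agree and has weight $n_b^{1-\nu/2}$. Here $\nu\ge2$, because a loop made of a single gap must be central. A line holding $\nu$ projectors has weight $n_b^{-\nu/2}$ and identifies the $\mathcal F_0$ indices at its ends. We use a basis of $\mathcal F_0$ labelled by a bin and an index within that bin. The total weight of a pairing is then at most $n_*^{-g/2}$, where
$$g=\sum_{\rm loops}(\nu-2)+\sum_{\rm lines}\nu .$$

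Since pairs join different brackets, every remaining summation label occurs in at least two of the four tensors. Applying Cauchy–Schwarz to one label at a time bounds the sum of absolute values by the product of the four $\ell^2$ norms. This product is at most $1$, so a pairing contributes at most $n_*^{-g/2}$.

If $g=0$, each central gap is a loop by itself, so the two factors next to it are paired. Repeating the argument outwards forces equal depths and the nested pairing in each row. These terms sum to $\|\xi\|^4=1$.

For $g\ge1$, call a gap regular if it belongs to a loop made of two interior gaps. At most $3g+6$ gaps are not regular. Across a regular gap, the partner of one factor determines the partner of the next. A pairing is therefore specified by at most $3g+6$ factors together with their partners. There are at most $4L$ factors, so the number of such pairings is at most
$$(16L^2+1)^{3g+6}\le(5L)^{18g}.$$
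Summing the geometric series in $g$, and then over the depths, proves (S5).

From (S3) and (S5), every $\xi$ of depth at most $L$ satisfies
$$\mathbb E\,\Big|\,\|I\xi\|_{\mathbb C^n}^2-\|\xi\|^2\Big|\le CL^{11}n^{-1/8}\|\xi\|^2 .\tag{S6}$$

**Conclusion.** Let $\Pi$ project on depths $\le L$, and put $\Phi=I\Pi\hat\Psi$. This vector has the same initial value as $\Psi$ and undergoes the same instruments. Between them it solves the true Schrödinger equation up to the source
$$(GI-I\hat G)\Pi\hat\Psi+I[\hat G,\Pi]\hat\Psi .$$
By (S3), (S4) and the choice of $L$, the source has root mean square norm at most $C\sigma n^{-1/8}$. Duhamel's formula gives $(\mathbb E\|\Psi-\Phi\|^2)^{1/2}\le C\sigma t\,n^{-1/8}$.

The protocol is fixed, so the components of $\Pi\hat\Psi_x$ in a basis of $S+R$ are deterministic. Apply (S6) to each of them and sum. Including the binning error, we obtain
$$\mathbb E\sum_x\big|P^\pi_W(x)-\|\hat\Psi_x\|^2\big|\le CL^{11}n^{-1/8}.$$
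The same holds for $W'$, and (3) follows. ∎

### 5. Unrestricted protocols at short times: proof of (4)

Let $L$ be the largest integer with $(r+2)^L\le n^{1/4}$, and take $B=\lceil n^{1/4}\rceil$. Consider the span of all products of $L$ operators $\hat Z_\mu$ applied to $\operatorname{supp}\psi$. Its dimension is at most $D=d(r+2)^L$. By (S2), it has an admissible basis, built in order of increasing degree. Apply the Lemma with $u=\log n$. Outside probability $1/n$, the defect is $\delta\le Cn^{-1/4}$.

For any protocol, let $\Psi^{(j)}$ and $\hat\Psi^{(j)}$ be the Dyson terms of order $j\le L$. Moving $J$ through the $j$ factors $\hat G$ one at a time gives
$$\|\Psi^{(j)}-J\hat\Psi^{(j)}\|\le j\delta\,(C\Lambda t)^j/j! .$$
The remainder after order $L$ is at most $(C\Lambda t)^{L+1}/(L+1)!\le2^{-L}e^{2C\Lambda t}$. Hence
$$\Big\|\Psi-J\sum_{j\le L}\hat\Psi^{(j)}\Big\|\le Ce^{C\Lambda t}(\delta+2^{-L}).$$
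The same estimate holds for $W'$, with its own isometry. Both isometries preserve the norm of each record component, so (S1) gives (4). ∎

### 6. Telling the interactions apart: proofs of (5) and (6)

We return to the exact $H_e$ and to a general initial state.

**A spectral gap.** We use Theorem 1 of Belinschi and Capitaine [19]. For two independent tuples $(X_a)$, $(Y_a)$ of independent normalized GUE matrices and any noncommutative polynomial $p$, it states that almost surely
$$\|p(X\otimes1,1\otimes Y)\|\to\|p(s\otimes1,1\otimes s)\|,$$
where $s$ is a free standard semicircular tuple and the norm is the spatial one.

In this paragraph, $s_a=\ell_a+\ell_a^\dagger$ for $a=1,2,3$ act on the full Fock space over $\mathbb C^3$. Put $D_a=s_a\otimes1-1\otimes s_a$. A commutator argument of the kind used to prove non-amenability bounds these operators from below. Indeed,
$$\sum_a[\ell_a^\dagger\otimes1,D_a]=\sum_a(1-\ell_a\ell_a^\dagger)\otimes1\ge2 .$$
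Taking the expectation in a unit vector $\zeta$ gives $\sum_a\|D_a\zeta\|\ge1$. Hence $\frac13\le\sum_aD_a^2\le48$.

Apply the cited theorem to $48-\sum_aD_a^2$, with $Y_a$ the transpose of $X'_a$. With probability tending to one,
$$\sum_{a=1}^{3}\|X_aK-KX'_a\|_2^2\ge\tfrac14\|K\|_2^2\qquad\text{for all }n\times n\text{ matrices }K,\tag{S7}$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. This is a Hamiltonian analogue of Pisier's separation of unitary tuples [20]. From now on assume (S7) and $\|X_a\|,\|X_a'\|\le3$.

Define
$$\mathcal T(K)=\frac1d\operatorname{Tr}_s\big[e^{-i\tau H}(\mathbb 1\otimes K)e^{i\tau H'}\big].$$
The operator in brackets has squared norm $d\|K\|_2^2$. Its orthogonal projection on the operators acting trivially on $S$ is $\mathbb 1\otimes\mathcal T(K)$. The complementary component is
$$-\frac{i\tau\sigma}d\sum_{a\ge1}\Gamma_a\otimes(X_aK-KX_a'),$$
up to an error of norm $C\Lambda^2\tau^2\|K\|_2$. Choose $\tau=c\sigma/\Lambda^2$. Then (S7) and Pythagoras' theorem give
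$$\|\mathcal T\|_{2\to2}\le1-c(\sigma/\Lambda)^4 .\tag{S8}$$

**Collecting the output.** At times $0,\tau,\dots,(k-1)\tau$, store the content of $S$ and replace it by half of a fresh maximally entangled pair. Keep the other half. At time $k\tau$, store $S$ once more. The observer now holds $2k+1$ systems of dimension $d$, in a state $\omega$ or $\omega'$.

Allow the initial states under the two hypotheses to differ. Purify them as $\psi,\psi'$ using a reference of dimension at most $dn$. By Uhlmann's theorem, the root fidelity of $\omega$ and $\omega'$ is
$$F=\big\|(\mathcal T^k\otimes\mathrm{id})(\operatorname{Tr}_s|\psi\rangle\langle\psi'|)\big\|_1\le\sqrt d\,n\,\|\mathcal T\|_{2\to2}^k .$$
Take $k=\lceil C(\Lambda/\sigma)^4\log n\rceil$. By (S8), for *every* pair of initial states,
$$\tfrac12\|\omega-\omega'\|_1\ge1-F\ge1-1/n .\tag{S9}$$
The duration is $k\tau\le C\Lambda^2\sigma^{-3}\log n$.

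**Compressing the memory.** Let both hypotheses start from $\varrho(0)$, purified by a reference of dimension $\operatorname{rank}\varrho(0)$. The global state stays pure, so under each hypothesis the state of $S+R$ always has rank at most $n\operatorname{rank}\varrho(0)$.

Take $R=\mathbb C^d\otimes R_0$ with $\dim R_0=2n\operatorname{rank}\varrho(0)$. The observer knows the ranges of both possible states. At each intervention, one unitary on $S+R$ maps the sum of these ranges into $|\phi\rangle\otimes R_0$, where $\phi$ is the maximally entangled state of $S\otimes\mathbb C^d$. This reproduces the previous experiment up to an isometry common to both hypotheses. A final Helstrom measurement and (S9) give (5).

**No quantum memory.** Fix an informationally complete measurement $\{N_y\}$ on $\mathbb C^d$. There are matrices $O_y$ such that $K=\sum_y\operatorname{Tr}(N_yK)\,O_y$ for all $d\times d$ matrices $K$. Apply this measurement to each of the $2k+1$ stored systems, and let $p,p'$ be the laws of the outcomes. The tensor power of the reconstruction formula gives
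$$\|\omega-\omega'\|_1\le\big(\max_y\|O_y\|_1\big)^{2k+1}\|p-p'\|_1 .$$
By (S9), the total variation distance between $p$ and $p'$ is at least $\eta=C^{-k}$.

Each system can be measured as soon as it would have been stored. Measuring the partner of a fresh pair amounts to preparing $S$ in a known random state. The experiment therefore needs only $m=1$, and it does not depend on $W,W'$.

Repeat this block $M$ times without resetting the environment. Since (S9) holds for every pair of initial states, the laws of each block conditional on any past record satisfy $\sum\sqrt{pp'}\le\sqrt{1-\eta^2}$. For the whole record this gives
$$1-\Delta(\pi_0)\le\sum_x\sqrt{P^{\pi_0}_W(x)P^{\pi_0}_{W'}(x)}\le e^{-M\eta^2/2}.$$
Choose $M=\lceil2\eta^{-2}\log n\rceil$. The total duration $Mk\tau$ is at most $\Lambda^{-1}n^{C(\Lambda/\sigma)^4}$, which proves (6). ∎
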